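# How many more trials does MLE need to invert a random function? Sharp bounds in terms of rank, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare maximum likelihood estimation (MLE) with the best method for inverting a non-parametric random function from independent trials, when every element of the domain must be recovered with probability at least $1-\epsilon$. Fix $0<\epsilon<1/2$. Among random functions of rank at most $\rho$, with finite domains of any size, the supremum of the ratio between the two numbers of trials is $(c(\epsilon)+o(1))\log\rho$ as $\rho\to\infty$, where $c(\epsilon)=\max\{1,1/\log(1/\epsilon)\}$. We also find the order of this supremum uniformly in $\rho$ and $\epsilon\le 1/4$. No rule that scores each candidate distribution separately has an asymptotically smaller worst-case ratio. We apply the bounds to coins, mixtures and phylogenetic trees with known parameters.

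## 1 Random functions and their inverses

We use the framework of Steel and Székely [11, 12, 13], and begin with the definitions that we need. All logarithms are natural.

Let $A$ and $U$ be finite sets. A *random function* $\Xi:A\to U$ attaches to each $a\in A$ a random variable $\xi_a$ with values in $U$. We write $p_a(u)=\mathbb P[\xi_a=u]$, and assume that $|A|\ge2$ and that the $p_a$ are distinct. The *rank* of $\Xi$ is the rank of the matrix $(p_a(u))$, so it is at most $\min\{|A|,|U|\}$.

An *inverse with $k$ trials* is a random function $\Gamma=(\gamma_{\mathbf u}):U^k\to A$, independent of $\Xi$. Its return probability at $a$ is
$$[r^{(k)}]_a=\sum_{\mathbf u\in U^k}p_a^{\otimes k}(\mathbf u)\,\mathbb P[\gamma_{\mathbf u}=a].$$
We call $\Gamma$ *$\epsilon$-reliable* if $[r^{(k)}]_a\ge1-\epsilon$ for every $a\in A$. MLE returns an $a$ that maximizes $p_a^{\otimes k}(\mathbf u)$, breaking ties uniformly. Its return probabilities are written $[r^{(k)}]^*_a$.

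MLE maximizes the average return probability. As is stressed in [11, 12], it need not maximize the smallest one. Nevertheless, for coins with equally spaced biases, MLE needs only a constant times as many trials as the best method [12, Section 4.1]. This raises the question: *how many more trials can MLE need than the best method for the same random function?*

Let $k_{\rm opt}=k_{\rm opt}(\Xi,\epsilon)$ be the least $k\ge1$ for which an $\epsilon$-reliable inverse exists. Let $k_{\rm MLE}$ be the least $k\ge1$ such that MLE is $\epsilon$-reliable with $K$ trials for every $K\ge k$. Define
$$\Lambda(\rho,\epsilon)=\sup\left\{\frac{k_{\rm MLE}(\Xi,\epsilon)}{k_{\rm opt}(\Xi,\epsilon)}:\ \Xi\text{ has rank at most }\rho\right\}.$$

For $|A|=2$, the number $k_{\rm opt}$ is well understood; see [9]. In general, Theorem 2 of [12] and the two-point lower bound give $k_{\rm MLE}/k_{\rm opt}=O(\log|A|)$ for fixed $\epsilon<1/2$. The same factor separates the upper and lower bounds for multiple hypothesis testing discussed by Cheng et al. [5]. This does not bound $\Lambda$, since $|A|$ is unbounded even for coins. When $U$ is large, $|A|$ can be exponential in $k_{\rm opt}$, and the resulting bound on $k_{\rm MLE}$ is then quadratic in $k_{\rm opt}$.

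There are also bounds free of $|A|$. Theorem 3.3 of [13] gives a sufficient number of trials that is linear in the size of the support of $p_a$. Acharya et al. [1] bound the error of MLE by that of any other estimator, multiplied by the number of values of a sufficient statistic. For long samples this too costs a factor of order at least $|U|$ in the number of trials.

We show that the true loss is logarithmic in the rank. Uniformly for $\rho\ge2$ and $0<\epsilon\le1/4$,
$$\Lambda(\rho,\epsilon)=\Theta\left(\log\Big(2+\frac{\rho}{\log(1/\epsilon)}\Big)\right).\tag{1}$$
For each fixed $0<\epsilon<1/2$,
$$\lim_{\rho\to\infty}\frac{\Lambda(\rho,\epsilon)}{\log\rho}=c(\epsilon):=\max\left\{1,\frac1{\log(1/\epsilon)}\right\}.\tag{2}$$
For example, if any method is 99% reliable with $k$ trials, then so is MLE with $(1+o(1))k\log|U|$ trials as $|U|\to\infty$, and the constant 1 is best possible.

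The upper bounds in (1) and (2) are Theorems 2 and 3. The lower bounds are Theorem 4. They hold for every rule that gives each candidate a score depending only on its own distribution and on the data. In the worst case, therefore, MLE is asymptotically the best such rule, including the leading constant. Section 6 treats coins, mixtures and phylogenies.

## 2 Distances and affinities between distributions

For distributions $p,q$ on $U$, the *Hellinger distance* is given by $d_H^2(p,q)=\sum_u(\sqrt{p(u)}-\sqrt{q(u)})^2$. It is a metric, and its square is convex in each argument. We abbreviate $d_H(p_a,p_b)$ to $d_H(a,b)$. For $0<\delta\le1/2$ put
$$\beta_\delta(a,b)=\sum_{u\in U}p_a(u)^\delta p_b(u)^{1-\delta},\qquad \beta(a,b)=\beta_{1/2}(a,b)=1-\tfrac12d_H^2(a,b).$$
Both quantities are multiplicative over independent trials.

MLE can fail at $a$ only if some $b\neq a$ has likelihood ratio at least 1 against $a$. Markov's inequality for the $(1-\delta)$th power of this ratio gives Chernoff's bound [6]
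$$1-[r^{(K)}]^*_a\le\sum_{b\ne a}\beta_\delta(a,b)^K.\tag{3}$$
The case $\delta=1/2$ is inequality (15) of [12].

Suppose that $\Gamma$ is $\epsilon$-reliable with $k$ trials, where $\epsilon<1/2$, and let $b\ne a$. Then $\Gamma$ returns $a$ with some probability $x\ge1-\epsilon$ under $a$, and with some probability $y\le\epsilon$ under $b$. By the Cauchy–Schwarz inequality,
$$\beta(a,b)^k\le\sqrt{xy}+\sqrt{(1-x)(1-y)}\le2\sqrt{\epsilon(1-\epsilon)}.$$
Hölder's inequality, applied to $p^\delta q^{1-\delta}=(\sqrt{pq})^{2\delta}q^{1-2\delta}$, gives $\beta_\delta\le\beta^{2\delta}$.

With $a$ and $\delta$ fixed, set
$$t(b)=-k\log\beta_\delta(a,b),\qquad S_t=\{b\ne a:t(b)\le t\},\qquad \ell=\log\frac1{4\epsilon(1-\epsilon)}>0.$$
The last two inequalities imply, for all $b\neq a$,
$$t(b)\ge\delta k\,d_H^2(a,b)\qquad\text{and}\qquad t(b)\ge\delta\ell.\tag{4}$$

As in Le Cam's treatment of estimation rates [8], we group the alternatives by their distance from $a$.

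**Lemma 1** *In this setting, suppose that $|S_t|\le Ce^{\alpha t}$ for all $t\ge\delta\ell$. If $\lambda>\alpha\ge0$ and $K\ge\lambda k$, then*
$$1-[r^{(K)}]^*_a\le\sum_{b\ne a}\beta_\delta(a,b)^K\le\frac{C\lambda}{\lambda-\alpha}\,e^{-(\lambda-\alpha)\delta\ell}.$$

**Proof.** The first inequality is (3). By (4), the sum is at most
$$\sum_{b\ne a}e^{-\lambda t(b)}=\int_{\delta\ell}^\infty|S_t|\,\lambda e^{-\lambda t}\,dt.$$
Insert the bound on $|S_t|$ and integrate. ∎

It remains to show that the existence of a reliable inverse forces the sets $S_t$ to be small.

## 3 Maximum likelihood estimation compared with an arbitrary inverse

Theorem 1 of [12] limits the return probabilities on a set of elements by replacing all their distributions with a single nearby one. That can be viewed as a Taylor approximation of order zero. The next theorem uses approximations of every order, and so remains useful when the $k$-trial distributions are far apart. Its final step is a trace estimate of the kind used for matrices close to the identity (see [2]).

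**Theorem 1** *Let $\Xi:A\to U$ have rank at most $\rho$, and let $\Gamma$ be any inverse with $k$ trials. Suppose that $a\in A$, $S\subseteq A$, and $d_H(a,b)\le d$ for all $b\in S$. For an integer $D\ge0$, put $\eta=2^{-D}e^{12kd^2}$. Then*
$$\sum_{b\in S}[r^{(k)}]_b\le(1+\eta)\binom{\rho-1+D}{D}+\eta|S|.\tag{5}$$

**Proof.** Write $p=p_a$. For $b\in S$ put $\Delta=\sqrt{p_b}-\sqrt p$. Since $p$ and $p_b$ both have total mass 1, we have $2\sum\sqrt p\,\Delta=-\sum\Delta^2$. For complex $z$,
$$p+z(p_b-p)=(\sqrt p+z\Delta)^2+(z-z^2)\Delta^2.$$
Hence, on the circle $|z|=2$,
$$\|p+z(p_b-p)\|_1\le1+\big(|z|^2-\operatorname{Re}z+|z-z^2|\big)\sum\Delta^2\le1+12d^2.\tag{6}$$

Expand
$$\big(p+z(p_b-p)\big)^{\otimes k}=\sum_{i\ge0}z^if_{b,i},\qquad f_{b,i}\in\mathbb R^{U^k}.$$
The norm $\|\cdot\|_1$ is multiplicative under tensor products. So (6) and Cauchy's integral formula give $\|f_{b,i}\|_1\le2^{-i}e^{12kd^2}$. Taking $z=1$, we see that $g_b=\sum_{i\le D}f_{b,i}$ satisfies
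$$\|p_b^{\otimes k}-g_b\|_1\le\eta,\qquad\|g_b\|_1\le1+\eta.\tag{7}$$

The vectors $p_b-p$ lie in the span of the distributions of $\Xi$ and have coordinate sum zero. They therefore lie in a space of dimension at most $\rho-1$. Fix a basis of this space. Then $g_b$ is a polynomial of degree at most $D$ in the coordinates of $p_b-p$, with vector coefficients that do not depend on $b$. Thus the $g_b$ span a space of dimension at most $\binom{\rho-1+D}{D}$.

Define an $S\times S$ matrix $B$ by
$$B_{bb'}=\sum_{\mathbf u\in U^k}g_b(\mathbf u)\,\mathbb P[\gamma_{\mathbf u}=b'].$$
Its rank is at most $\binom{\rho-1+D}{D}$. By (7), its absolute row sums are at most $1+\eta$, and hence so are the moduli of its eigenvalues. Therefore $\operatorname{tr}B\le(1+\eta)\binom{\rho-1+D}{D}$. Finally, (7) gives $[r^{(k)}]_b\le B_{bb}+\eta$, and summing over $S$ proves (5). ∎

We can now give an explicit comparison.

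**Theorem 2** *Let $0<\epsilon\le1/4$. Suppose that $\Xi$ has rank at most $\rho$ and has an $\epsilon$-reliable inverse with $k$ trials. If*
$$K\ge120\,k\left(1+\log\Big(1+\frac{\rho}{\log(1/\epsilon)}\Big)\right),\tag{8}$$
*then for every $a\in A$,*
$$[r^{(K)}]^*_a\ge1-5\epsilon^{K/(20k)}\ge1-\epsilon.$$

**Proof.** Take $\delta=1/2$ in Section 2. We have $\ell\ge\log(4/3)$. We also have $\ell\ge\frac15\log(1/\epsilon)$, because $4\epsilon^{4/5}(1-\epsilon)$ increases on $(0,1/4]$ and is less than 1 at $1/4$.

Let $t\ge\ell/2$. By (4), Theorem 1 applies to $S_t$ with $kd^2=2t$. Choose
$$D=\lceil24t/\log2\rceil+2\le35t+3\le60t.$$
Then $\eta\le1/4$. All return probabilities of the given inverse are at least $3/4$, so (5) yields
$$|S_t|\le\frac52\binom{\rho-1+D}{D}\le\frac52\Big(e\big(1+\tfrac\rho D\big)\Big)^D\le\frac52\Big(e\big(1+\tfrac{\rho}{60t}\big)\Big)^{60t}.$$
The last step uses the fact that $x\log(1+\rho/x)$ increases with $x$.

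Since $60t\ge\log(1/\epsilon)$, Lemma 1 applies with
$$C=\frac52,\qquad\alpha=60\left(1+\log\Big(1+\frac{\rho}{\log(1/\epsilon)}\Big)\right),\qquad\lambda=\frac Kk\ge2\alpha.$$
The error probability is thus at most $5e^{-\lambda\ell/4}\le5\epsilon^{\lambda/20}$. This is at most $\epsilon$ because $\lambda\ge120$. ∎

**Remarks.**

1. The proof bounds the right-hand side of (3). Let $K_H$ be the least $K$ with $\max_a\sum_{b\ne a}\beta(a,b)^K\le\epsilon$, which is the number of trials prescribed by Theorem 2 of [12]. Then, for $\epsilon\le 1/4$,
$$k_{\rm opt}\le k_{\rm MLE}\le K_H=O\left(k_{\rm opt}\log\Big(2+\frac\rho{\log(1/\epsilon)}\Big)\right).$$
So the pairwise Hellinger distances determine $k_{\rm opt}$ up to a factor $O(\log\rho)$, and up to an absolute constant once $\epsilon\le e^{-\rho}$.

2. There is no such comparison for $1/2\le\epsilon<1$. Take two coins that show heads with probabilities $0$ and $x$. A blind guess is $\epsilon$-reliable. MLE returns the second coin only after seeing a head, so $k_{\rm MLE}\to\infty$ as $x\to0$.

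3. Theorem 2 does not extend to parametric MLE. In the example of [13, Section 3.1], the frequency of one symbol identifies the element from a bounded number of trials, while parametric MLE needs a number linear in $|U|$.

## 4 The sharp constant for large rank

Roughly speaking, one trial can reveal at most $\log\rho$ nats about an alternative $b$. It comes close to this only on outcomes that are much more likely under $b$ than under $a$. But whatever probability $b$ gives to such outcomes is lost from its likelihood when the data come from $a$. We balance these two effects, using two lemmas based on known arguments.

The first uses the maximal determinant construction of Auerbach bases and barycentric spanners [3].

**Lemma 2** *If $\Xi$ has rank at most $\rho$ and $\emptyset\ne S\subseteq A$, then some convex combination $w$ of the $p_b$, $b\in S$, satisfies $p_b\le\rho w$ pointwise for all $b\in S$.*

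**Proof.** From the $p_b$, $b\in S$, choose a basis of their span whose determinant, in fixed coordinates on the span, has the largest absolute value. By Cramer's rule, each $p_b$ is a combination of this basis with coefficients in $[-1,1]$. The basis vectors are non-negative, so $p_b$ is at most their sum. Let $w$ be their average. ∎

The second is a form of a classical bound for distributions with increasing failure rate [4]. Here $c(\epsilon)$ is defined by the formula in (2) for all $0<\epsilon<1$.

**Lemma 3** *Let $J$ be binomial with parameters $k$ and $\nu<1$. If an integer $j$ satisfies $\mathbb P[J\ge j]\ge1-\epsilon$, then $j\le c(\epsilon)\,k\log\frac1{1-\nu}$.*

**Proof.** Put $\mu=k\log\frac1{1-\nu}$. We may assume that $j>\mu$. Divide $[0,\mu]$ into $k$ equal intervals. The number of them that are hit by a Poisson process of rate 1 is distributed as $J$. Let $X$ be the $j$th arrival time, and let $G(x)=\mathbb P[X>x]$. The hypothesis gives $G(\mu)\le\epsilon$.

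The gamma density of $X$ is log-concave, so $\log G$ is concave. Also $\mathbb EX=j$, and $G(X)$ is uniform on $(0,1)$. Jensen's inequality gives $\log G(j)\ge\mathbb E\log G(X)=-1$. Since $\log G(0)=0$, concavity now gives $\log G(\mu)\ge-\mu/j$. Hence $\mu/j\ge\log(1/\epsilon)$. ∎

**Theorem 3** *For every $0<\epsilon<1/2$ and $\zeta>0$ there are $\rho_0$ and $\kappa>0$ with the following property. Let $\rho\ge\rho_0$, and suppose that $\Xi$ has rank at most $\rho$ and has an $\epsilon$-reliable inverse $\Gamma$ with $k$ trials. Then for all $K\ge(c(\epsilon)+\zeta)\,k\log\rho$ and all $a\in A$,*
$$[r^{(K)}]^*_a\ge1-\rho^{-\kappa}.$$

**Proof.** We count $S_t$ by a change of measure, as in Wolfowitz's strong converse [14]. The device of mixing the reference distribution in order to bound likelihood ratios appears in [15].

Write $c=c(\epsilon)$. Choose $0<\delta<1/4$ so small that
$$\frac{c(\epsilon+2\delta)}{1-2\delta}\le c+\frac\zeta4,\tag{9}$$
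and define $R>2$ by $(2/R)^\delta=\delta/e$. Both numbers depend only on $\epsilon$ and $\zeta$.

Fix $a$, write $p=p_a$, and take $t\ge\delta\ell$ with $S_t\ne\emptyset$. Let $w$ be given by Lemma 2 for $S_t$, and put $\bar p=(p+w)/2$. Consider any $b\in S_t$, and write $q=p_b$. Then
$$p\le2\bar p,\qquad q\le2\rho\bar p,\qquad d_H^2(q,\bar p)\le\frac{4t}{\delta k}.\tag{10}$$
The last bound follows from convexity. Indeed, by (4), $\bar p$ is a convex combination of distributions within distance $2\sqrt{t/(\delta k)}$ of $q$. Outcomes with $\bar p(u)=0$ have $p(u)=q(u)=0$, and we ignore them.

Let $H=\{u:q(u)>R\bar p(u)\}$ and $\nu=q(H)$. In $k$ trials from $q$, let $J$ count the outcomes in $H$. Let $Z$ be the product of $q(u)/\bar p(u)$ over the remaining outcomes.

*Outcomes in $H$.* Put $x=\min\{1,\log\frac1{1-\nu}\}$, so that $\nu\le x$ and $1-\nu\le e^{-x}$. We use Hölder's inequality outside $H$, and the bound $p/q\le2/R$ on $H$:
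$$\beta_\delta(a,b)\le(1-\nu)^{1-\delta}+\frac{\delta\nu}e\le e^{-(1-\delta)x}(1+\delta x)\le e^{-(1-2\delta)x}.$$
As $t(b)\le t$, this gives $kx\le t/(1-2\delta)$.

Let $j$ be the largest integer with $\mathbb P[J\ge j]\ge1-\epsilon-2\delta$. Then $j\le c(\epsilon+2\delta)kx$. This follows from Lemma 3 if $x<1$, and from $j\le k$ if $x=1$. By (9) and the maximality of $j$,
$$\mathbb P\big[J\le(c+\zeta/4)t\big]\ge\mathbb P[J\le j]>\epsilon+2\delta.\tag{11}$$

*Outcomes outside $H$.* Each trial contributes an independent factor to $Z$, with mean
$$\nu+\sum_{u\notin H}\frac{q(u)^2}{\bar p(u)}=1+\sum_{u\notin H}\frac{(q(u)-\bar p(u))^2}{\bar p(u)}+\sum_{u\in H}\big(\bar p(u)-q(u)\big).$$
The last sum is at most zero. Outside $H$ we have $(\sqrt q+\sqrt{\bar p})^2\le4R\bar p$. The mean is therefore at most $1+4R\,d_H^2(q,\bar p)$. By (10), $\mathbb EZ\le e^{16Rt/\delta}$, and so
$$\mathbb P\big[Z\le\delta^{-1}e^{16Rt/\delta}\big]\ge1-\delta.\tag{12}$$

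*Counting.* Under $b$, with probability at least $\delta$, the events in (11) and (12) both occur and $\Gamma$ returns $b$. On those two events,
$$\frac{q^{\otimes k}(\mathbf u)}{\bar p^{\otimes k}(\mathbf u)}\le(2\rho)^JZ\le W:=\delta^{-1}e^{16Rt/\delta}(2\rho)^{(c+\zeta/4)t}.$$
Consequently, if $\Gamma$ is given $k$ trials from $\bar p$, it returns $b$ with probability at least $\delta/W$. This holds for every $b\in S_t$ with the same $\bar p$. Hence
$$|S_t|\le W/\delta\le\delta^{-2}\rho^{(c+\zeta/2)t},$$
provided that $\rho$ exceeds a bound depending only on $\epsilon$ and $\zeta$.

Apply Lemma 1 with $\alpha=(c+\zeta/2)\log\rho$ and $\lambda=(c+\zeta)\log\rho$. It bounds the error probability of MLE by
$$\frac{2(c+\zeta)}{\zeta\delta^2}\,\rho^{-\zeta\delta\ell/2}.$$
The theorem follows with $\kappa=\zeta\delta\ell/4$. ∎

## 5 Lower bounds for MLE and all other score rules

A *score rule* on $U$ is a function $\sigma(p,\mathbf u)\in[-\infty,\infty]$ of a distribution $p$ on $U$ and a finite sequence $\mathbf u$ of elements of $U$. It inverts $\Xi:A\to U$ by returning an $a$ that maximizes $\sigma(p_a,\mathbf u)$, with ties broken uniformly. We define $k_\sigma$ in the same way as $k_{\rm MLE}$, allowing the value $\infty$.

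MLE is a score rule. So is the minimization of any fixed distance between $p_a$ and the empirical distribution, and so is likelihood with a penalty depending on $p_a$ and the number of trials. A maximum a posteriori estimator whose weights are tuned to the whole of $\Xi$ is in general not a score rule.

**Theorem 4** *Let $\sigma$ be any score rule on a set $U$ with $N\ge2$ elements.*

*(i) There is an absolute constant $c_0>0$ such that, for each $0<\epsilon\le1/4$, some random function with values in $U$ has*
$$k_\sigma\ge c_0\,k_{\rm opt}\log\Big(2+\frac N{\log(1/\epsilon)}\Big).$$

*(ii) Let $0<\epsilon<1/2$, $0<\zeta<1$ and $N\ge N_0(\epsilon,\zeta)$. There are a random function $\Xi:A\to U$, an element $a\in A$ and an integer $k$ such that $\Xi$ has an $\epsilon$-reliable inverse with $k$ trials, while $\sigma$ has $[r^{(K)}]_a\le\zeta$ for every $1\le K\le(c(\epsilon)-\zeta)\,k\log N$.*

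The rank is at most $N$, so Theorems 2, 3 and 4 together prove (1) and (2).

**Proof.** Both parts use one construction, related to the coupon collector's problem.

*The construction.* Let $V\subseteq U$ have $m$ elements, and let $I_1,\dots,I_M$ be $s$-element subsets of $V$, not necessarily distinct. Suppose that positive integers $j\le s$, $h$ and $T$ satisfy
$$M\le h^j\Big/\binom sj,\qquad m+Tsh\le N.\tag{13}$$

A word in $[h]^s$ agrees in at least $j$ places with at most $\binom sjh^{s-j}$ words. Gilbert's greedy procedure [7] therefore gives words $\omega_1,\dots,\omega_M$, any two of which agree in fewer than $j$ places. Identify $[T]\times[s]\times[h]$ with a subset of $U\setminus V$, and define the *labels*
$$L_{i,\tau}=\{(\tau,x,\omega_i(x)):x\in[s]\},\qquad i\in[M],\ \tau\in[T].$$
Two different labels share fewer than $j$ elements, and labels with different $\tau$ are disjoint.

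Let $A=\{0\}\cup([M]\times[T])$. Let $p_0$ be uniform on $V$, and let $p_{(i,\tau)}$ be uniform on $(V\setminus I_i)\cup L_{i,\tau}$.

Let $\Gamma_0$ return $(i,\tau)$ if at least $j$ distinct elements outside $V$ are observed and all of them lie in $L_{i,\tau}$. Otherwise let it return $0$. This inverse is always correct at $0$. It is correct at $(i,\tau)$ whenever $j$ distinct elements of the label are observed.

*The score rule.* For a permutation $\pi$ of $U$, let $\pi\Xi$ be the random function with variables $\pi(\xi_a)$. After the same relabelling, $\Gamma_0$ has the same return probabilities for $\pi\Xi$ as for $\Xi$.

Let $r_K(\pi)$ be the return probability of $\sigma$ at $0$ for $\pi\Xi$ with $K$ trials. Let $e_K$ be the probability that $K$ uniform draws from $V$ meet every one of $I_1,\dots,I_M$. We claim that, for uniformly random $\pi$,
$$\mathbb E\,r_K(\pi)\le\frac1{T+1}+e_K.\tag{14}$$

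The data are $\pi(\mathbf v)$, where $\mathbf v$ is uniform on $V^K$ and independent of $\pi$. Fix a $\mathbf v$ that misses some $I_i$, and restrict $\sigma$ to the $T+1$ candidates $0,(i,1),\dots,(i,T)$. For each $\tau$, take a permutation $\phi$ that exchanges $I_i$ with $L_{i,\tau}$ and fixes all other elements. It fixes $\mathbf v$, exchanges $p_0$ with $p_{(i,\tau)}$, and preserves the distributions of the other $T-1$ candidates.

Since $\pi\phi$ is distributed as $\pi$, the candidates $0$ and $(i,\tau)$ are equally likely to be selected. Thus $0$ is selected with probability $1/(T+1)$. Restoring the other candidates can only lower this probability, which proves (14).

*Part (i).* Put $j=\lceil\log(1/\epsilon)\rceil$ and $y=\lfloor\sqrt{N/(62j)}\rfloor$. Then
$$\frac N{\log(1/\epsilon)}\le124(y+1)^2.\tag{15}$$
If $y<400$, the assertion follows from $k_\sigma\ge k_{\rm opt}$, provided that $c_0$ is small enough.

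Otherwise take $s=2j$, $m=sy$, $h=30y^2$ and $T=1$. Let the $I_i$ be all the $s$-element subsets of $V$. Condition (13) holds, since
$$M\le(ey)^{2j}\le(h/4)^j\qquad\text{and}\qquad m+sh\le62jy^2.$$

The inverse $\Gamma_0$ can fail only if some $j$ elements of the label are all unobserved. With $3m$ trials this has probability at most $4^j(1-j/m)^{3m}\le e^{-j}\le\epsilon$. Hence $k_{\rm opt}\le3m$.

Now let $K=\lfloor\frac12(m-1)\log y\rfloor$, and let $Y$ count the elements of $V$ missed by $K$ uniform draws. Then
$$\mathbb EY=m(1-1/m)^K\ge s\sqrt y.$$
The indicators that make up $Y$ are negatively correlated, so $\operatorname{Var}Y\le\mathbb EY$. Chebyshev's inequality gives $e_K=\mathbb P[Y<s]\le4/\mathbb EY\le1/5$.

By (14), some $\pi$ has $r_K(\pi)\le7/10<1-\epsilon$. For this $\pi\Xi$ we get $k_\sigma\ge K+1\ge\frac17k_{\rm opt}\log y$. Together with (15), this proves (i).

*Part (ii).* Write $c=c(\epsilon)$. We first choose integers $k\ge j\ge1$ and $0<\nu<1$, independent of $N$, with
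$$\mathbb P[\operatorname{Bin}(k,\nu)\ge j]>1-\epsilon,\qquad(c-\zeta)\,k\log\frac1{1-\nu}<j.\tag{16}$$
If $\epsilon>1/e$, take $k=j=1$ and $\nu$ slightly larger than $1-\epsilon$. If $\epsilon\le1/e$, take $\nu$ small, then $k$ large, and $j=\lceil(1-\zeta/2)k\nu\rceil$. In this case the first inequality follows from the law of large numbers.

As $N\to\infty$, put
$$m=T=\lceil\log^2N\rceil,\qquad s=\lceil\nu m\rceil,\qquad h=\Big\lfloor\frac{N-m}{Ts}\Big\rfloor,\qquad M=\Big\lfloor h^j\Big/\binom sj\Big\rfloor.$$
Then (13) holds and $M=N^{j-o(1)}$. Under $(i,\tau)$, each trial falls in the label with probability $s/m\ge\nu$. Some outcome repeats within $k$ trials with probability at most $k^2/m=o(1)$. By (16), $\Gamma_0$ is therefore $\epsilon$-reliable with $k$ trials when $N$ is large.

It remains to choose the sets $I_i$. Let $K_0=\lfloor(c-\zeta)k\log N\rfloor$, so that $K_0=o(m)$. By (16), there is a fixed $\theta>0$ such that, for large $N$, a uniformly random $s$-element subset of $V$ avoids a given sequence in $V^{K_0}$ with probability at least
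$$\Big(1-\frac s{m-K_0}\Big)^{K_0}\ge N^{-j+\theta}.$$
Choose $I_1,\dots,I_M$ independently and uniformly. The probability that some sequence in $V^{K_0}$ meets all of them is at most $m^{K_0}\exp(-N^{\theta-o(1)})$, which is less than 1 for large $N$. So the sets can be chosen with $e_K=0$ for all $K\le K_0$.

Summing (14) over these $K$, we find a single $\pi$ with
$$\sum_{K=1}^{K_0}r_K(\pi)\le\frac{K_0}{T+1}=o(1).$$
This proves (ii), with $a=0$. ∎

**Remark.** Theorem 3 is sharp even if the given inverse is MLE itself. Thus MLE can be reliable with $k$ trials and fail with many more.

To see this, take the construction of part (ii), add one outcome $u_0$ to $U$, and fix a small $\mu>0$. Let $p_0$ give mass $\mu$ to $u_0$ and $(1-\mu)/m$ to each element of $V$. Let $p_{(i,\tau)}$ give mass $2\mu$ to $u_0$ and $(1-\mu)(1-\mu^2)/m$ to each element of $V\setminus I_i$. Spread its remaining mass, which is at least $\nu-2\mu$, evenly over the label.

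MLE is correct at $0$ whenever $u_0$ is not observed. It is correct at $(i,\tau)$ whenever $j$ distinct label elements are observed. So it is $\epsilon$-reliable with $k$ trials if $\mu$ is small and $N$ is large.

With $K_0$ trials from $0$, however, some $I_i$ is always missed. If $u_0$ occurs $X$ times, the likelihood ratio of $(i,\tau)$ to $0$ is $2^X(1-\mu^2)^{K_0-X}$. Since $X/K_0\to\mu$ in probability, this ratio exceeds 1 with probability tending to 1.

## 6 Applications

### 6.1 Coins and mixtures

Any finite set of biased coins defines a random function of rank at most 2. Theorem 2 gives
$$k_{\rm MLE}\le230\,k_{\rm opt}$$
for every such set and every $\epsilon\le1/4$. The conclusion of [12, Section 4.1] therefore holds however the biases are spaced, with one absolute constant.

More generally, suppose that every $p_a$ is a mixture of the same $\rho$ known distributions. For example, each site of an alignment might come from one of $\rho$ fully specified trees, with $A$ a finite list of candidate proportions. Then the rank is at most $\rho$. For $\epsilon\le1/4$, MLE needs $O(\log\rho)$ times as many sites as the best method, whatever the number of leaves or of candidates.

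### 6.2 Phylogeny reconstruction with known transition probabilities

In the Neyman-2 model [12, Section 4.2], one leaf of a binary tree receives a uniformly random state from $\{0,1\}$. The state then changes independently across each edge, with a probability in $(0,1/2)$ attached to that edge. One trial, or site, records the states at the $n$ leaves.

Let $A$ be any set of binary trees on these leaves, each with its own known transition probabilities. Then $|U|=2^n$, and for fixed $0<\epsilon<1/2$ Theorem 3 gives
$$k_{\rm MLE}\le\big(c(\epsilon)\log2+o(1)\big)\,n\,k_{\rm opt}.\tag{17}$$

Roch and Sly [10] showed that MLE has the optimal logarithmic sequence length when edge lengths are discretized, bounded below, and bounded above by a constant under the Kesten–Stigum threshold. Without restrictions on the edges, the order of the factor in (17) cannot be improved.

**Theorem 5** *Fix $0<\epsilon<1/2$. For all large $n$ there is a set of binary trees on $n$ leaves, each with known Neyman-2 transition probabilities in $(0,1/2)$, for which $k_{\rm opt}\le1+3\log(1/\epsilon)$ and $k_{\rm MLE}\ge n/9$.*

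**Proof.** We first allow transition probabilities equal to zero. Let $m=\lfloor(n-1)/2\rfloor$. Name the leaves $o,x_1,\dots,x_m,y_1,\dots,y_m$, with one spare leaf if $n$ is even.

For $S\subseteq[m]$ with $|S|\ne1$, let $a_S$ be the caterpillar with leaves in the following order: the $x_i$ with $i\in S$, then $o$, the other $x_i$, the spare leaf if there is one, and $y_1,\dots,y_m$. Within each group the indices increase. These trees are distinct. Indeed, if we root at $y_m$, the sister group of $o$ is $\{x_i:i\in S\}$ when $|S|\ge2$, and is a single leaf when $S=\emptyset$.

Define $\mu$ by $(1-\mu)^{m/4}=2/3$. In $a_S$, give probability $\mu$ to the pendant edge of each $y_i$ with $i\notin S$. If $S\ne\emptyset$, give probability $1/3$ to the edge that cuts off $\{x_i:i\in S\}$. All other edges have probability zero.

Consider the inverse that returns $a_S$ when $S$ is the set of $i$ for which $x_i$ differs from $o$ at some site. With $k$ sites its error is at most $(2/3)^k$. This is less than $\epsilon$ for $k=\lfloor1+3\log(1/\epsilon)\rfloor$.

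Now generate $K=\lfloor m/4\rfloor$ sites from $a_\emptyset$. Let $S$ be the set of $i$ for which $y_i$ agrees with $o$ at every site. Each $i$ belongs to $S$ independently with probability $(1-\mu)^K\ge2/3$. So $|S|>m/4$ with probability tending to 1. In that case the likelihood ratio of $a_S$ to $a_\emptyset$ is
$$(2/3)^K(1-\mu)^{-K|S|}>1,$$
and MLE fails.

For fixed $n$, the argument uses finitely many strict inequalities between continuous functions of the transition probabilities. They persist when every zero is replaced by a sufficiently small positive number. Hence $k_{\rm MLE}>K\ge n/9$ for large $n$. ∎
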